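\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}

\title{Federated Learning of Linear Classifiers:\\ Optimal Rounds for Curved Losses and a\\ Polynomial Lower Bound for the Hinge Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Newton-type federated methods aim to match centralized training in very few rounds, from any starting point and for any split of the data. We show that whether this is possible depends on the curvature of the loss. Clients hold $N$ examples in dimension $d$ and send $B$ bits per round. The server may output any predictor whose loss is within $\eps$ of the best linear one. For the logistic, exponential and squared hinge losses, among others, we give an algorithm that takes $O(1+\log N/\log B+\log\log(1/\eps))$ rounds once $B$ exceeds a fixed polynomial in $d$, $\log(N/\eps)$ and the bit length of the features. The number of rounds does not depend on the margin, the condition number or the heterogeneity, and the term $\log N/\log B$ is optimal. For the hinge loss, and every loss with a linear piece at the decision boundary, we prove that every protocol needs $\Omega(d^{1/3}/\log B)$ rounds, whatever predictor it outputs. This holds with four clients and $N,1/\eps=B^{O(1)}$, a regime in which the curved losses need only $O(1)$ rounds.
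\end{abstract}

\section{Introduction}

Federated learning trains one model on data held by many clients \cite{fedavg}, and a main cost is the number of communication rounds. For first-order methods this number grows with the condition number. Newton-type methods send longer messages in the hope of needing far fewer of them.

Li, Liu, Wang, Wu and Wang \cite{fedns} pursue the strongest form of this hope: accuracy $\eps$ in $O(\log\log(1/\eps))$ rounds, on heterogeneous data and without a good starting point. Their analysis of \texttt{FedNS} is local. The analysis of their line-search variant \texttt{FedNDES} contains a damped phase whose length is proportional to the initial gap of a self-concordant objective. For logistic regression with ridge parameter $\lambda$, the standard rescaling that gives self-concordance makes this gap of order $1/\lambda$. So a basic question remains: can a few rounds of long messages replace centralized training on every data set?

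We treat this as a question about learning. The server must produce a predictor that is as good as the best linear one, but the predictor need not be linear. Our contributions are the following.

\textbf{1) A round-optimal algorithm for curved losses.} \texttt{FedPN} first partitions the feature space in $O(1+\log N/\log B)$ rounds. In every cell, a constant predictor lies in the region of quadratic convergence of Newton's method. The examples outside the cells are classified correctly. Each further round then squares the error bound (Theorem~\ref{thm:upper}). The length of the first phase is optimal (Theorem~\ref{thm:log}).

\textbf{2) A polynomial lower bound for flat losses.} For support vector machines, no protocol with polynomial bandwidth succeeds in $o(d^{1/3}/\log d)$ rounds (Theorem~\ref{thm:flat}). The bound places no restriction on the form of the messages, the local computation or the predictor. It also holds for infinitely smooth losses that are linear near the origin. To our knowledge, it is the first polynomial round lower bound for a convex loss that covers both arbitrary polynomial bandwidth and arbitrary predictors.

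All proofs are in the appendix.

\subsection{Related Work}

\textbf{Newton-type methods.} Newton sketches \cite{pw} reduce the cost of a Newton step, and \cite{fedns,fednl} communicate sketched or compressed Hessians. Global iteration bounds for logistic regression grow polynomially with the norm of the solution \cite{mbr,ball}. One-round coresets of small size do not exist for general logistic regression instances \cite{mssw}. Interior-point methods solve linear programs in $\tilde O(\sqrt d)$ iterations \cite{ls}, and they have distributed implementations \cite{ghadiri}.

\textbf{Distributed learning with nonlinear predictors.} On separable data, distributed boosting gives the tradeoff $\log N/\log B$ \cite{bbfm}. Kane, Livni, Moran and Yehudayoff \cite{klmy} prove a matching lower bound. They also show that agnostic learning with the zero-one loss can require $\tilde\Omega(1/\eps)$ communication. Such a bound is impossible for convex losses, since cutting-plane methods use communication polylogarithmic in $1/\eps$. Nonlinear predictors are also known to improve the statistical rates of logistic regression \cite{foster,dcz}.

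\textbf{Round lower bounds.} The multi-round bounds of Arjevani and Shamir \cite{as} assume that iterates lie in certain linear spans. Nemirovski \cite{nem} obtains the exponent $1/3$ for parallel oracle algorithms. Both require the output to be a parameter vector.

\textbf{Ideas that we use.} Our partition is built by boosting with branching programs \cite{mm,martingale}, combined with outlier removal \cite{dv}. It is related to the multicalibrated partitions behind omnipredictors \cite{omni}, whose error is inverse polynomial in the size of the partition. The Newton phase removes that error. Our hard instance combines pointer chasing \cite{nw}, the gap-$\ell_\infty$ problem \cite{bjks}, and Gaussian moment matching as used in statistical query lower bounds \cite{dks}.

\section{Backgrounds}

Features lie in
\[
\cX=\{x\in\mathbb Z^d:\ x_1=1,\ \|x\|_\infty\le2^\ell\}.
\]
The first coordinate is an intercept, and fixed-precision features take this form after scaling. A data set $\cD$ is a multiset of at most $N$ examples $(x,y)\in\cX\times\{\pm1\}$, divided arbitrarily among the clients. The parameters $d,\ell,N$ are known to everyone.

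Throughout, $\varphi:\RR\to[0,\infty)$ is convex. The loss of a predictor $f:\cX\to\RR$ is
\[
L(f)=\frac1{|\cD|}\sum_{(x,y)\in\cD}\varphi(yf(x)).
\]
We call $f$ \emph{$\eps$-accurate} if $L(f)\le\inf_{w\in\RR^d}L(x\mapsto w^\top x)+\eps$.

In each round of a protocol with \emph{bandwidth} $B$, every client sends $B$ bits to the server, and the server then broadcasts a message. The server holds no data and outputs $f$ at the end. Protocols may be randomized and must succeed with probability at least $2/3$. In the lower bounds, broadcasts are free and all messages and random coins are public. Logarithms are natural unless a base is shown.

\section{Federated Learning with Partitioned Newton Steps}

Newton's method may be slow because the labels are far from what the current model predicts, or because a few examples react strongly to a small step. The next definition excludes both obstacles. An integer parameter $K$ controls the bandwidth.

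\begin{definition}[Balanced cell]\label{def:bal}
Let $P$ be a distribution on $\cX\times\{\pm1\}$, let $C\subseteq\cX$ have positive probability, and let $z\in\RR$. Put $\|v\|_C=\max_{x\in C}|v^\top x|$ and
\[
\langle F\rangle_y=\frac{\E_P[F(X)e^{-Yz}\mathbf 1\{X\in C,\,Y=y\}]}{\E_P[e^{-Yz}\mathbf 1\{X\in C\}]}.
\]
The set $C$ is \emph{balanced at $z$} if, for all $v\in\RR^d$ and both labels $y$,
\begin{equation}\label{eq:bal}
\langle(v^\top x)^2\rangle_y\ge K^{-5}\|v\|_C^2,
\qquad
|\langle v^\top x\rangle_{+}-\langle v^\top x\rangle_{-}|\le K^{-12}\|v\|_C .
\end{equation}
\end{definition}

\subsection{Partitioning from One Sample}

After outliers are removed, a region is either balanced or contains a simple subset on which the label is biased. In the first case we make it a cell. In the second case we take a boosting step. One step makes little progress, but the server can take many steps on a single sample, provided that no weight changes by more than a factor of about $K$. Algorithm~\ref{alg:split} does this.

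\begin{algorithm}[ht]
\caption{\texttt{Split}}\label{alg:split}
\begin{algorithmic}[1]
\REQUIRE A set $\cX'\subseteq\cX$ and a sample of $n=K^{135}$ examples from $\cX'\times\{\pm1\}$.
\STATE Set $\alpha=K^{-18}$. Every $x\in\cX'$ is \emph{open} and has offset $z(x)=0$. At all times, a sample point $(x,y)$ has weight $e^{-yz(x)}$.
\WHILE{the open sample points have total weight greater than $n/K^2$}
\STATE Choose the offset $z$ whose open sample points have the largest total weight $W$. Let $O$ be the set of open $x$ with this offset.
\STATE Start from the sample points in $O$. Let $A$ be the weighted sum of $xx^\top$ over those that remain. While one of them has $x^\top A^+x>K^4/W$, discard it for this iteration and update $A$.
\STATE Set $C=\{x\in O\cap\operatorname{range}A:\ x^\top A^+x\le K^4/W\}$. Let $u(x)$ be the coordinates of $(WA^+/K^4)^{1/2}x$ in an orthonormal basis of $\operatorname{range}A$.
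\IF{the weighted sum of the sample labels in some $S=\{x\in C:\pm u_i(x)u_j(x)>\theta\}$ exceeds $2\alpha W$ in absolute value}
\STATE Add $\alpha$ times the sign of that sum to the offset on $S$. If the new offset is at least $\log K$, close $S$ as \emph{up}. If it is at most $-\log K$, close $S$ as \emph{down}.
\ELSE
\STATE Close $C$ as a \emph{cell} with offset $z$.
\ENDIF
\ENDWHILE
\ENSURE The cells with their offsets, and a shift $\sigma(x)$ equal to $\frac12\log K$ on up points, $-\frac12\log K$ on down points and $0$ on open points.
\end{algorithmic}
\end{algorithm}

\subsection{The Federated Algorithm (\texttt{FedPN})}

For $p\in(0,1)$, let $t_p$ minimize
\[
R_p(t)=p\varphi(t)+(1-p)\varphi(-t).
\]
This is the best constant prediction when a fraction $p$ of the labels is positive. Algorithm~\ref{alg:main} calls \texttt{Split} for $T$ rounds and then runs Newton's method in all cells at once. Its first phase does not use $\varphi$, so one partition serves many losses.

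\begin{algorithm}[ht]
\caption{Federated partitioned Newton method (\texttt{FedPN})}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE The parameter $K$ and a number $k\ge0$ of Newton steps.
\STATE Every $x\in\cX$ is \emph{active} and has score $s(x)=0$. Set $T=\lfloor3\log N/\log K\rfloor+1$.
\FOR{$T$ rounds, in parallel over the score values $s$ of active examples}
\STATE \textbf{Clients:} Among the local active examples with score $s$, send the two label counts and $K^{135}$ independent draws with probabilities proportional to $e^{-ys}$.
\STATE \textbf{Server:} Merge these into $K^{135}$ independent draws, choosing each client in proportion to its total weight. Broadcast the merged sample.
\STATE \textbf{Everyone:} Run \texttt{Split} on the active points with score $s$. A cell with offset $z$ becomes inactive and gets the parameter $p=1/(1+e^{-2(s+z)})$. Elsewhere, add $\sigma$ to the score.
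\ENDFOR
\STATE In each cell, start from the constant predictor $t_p$.
\FOR{$k$ rounds, in parallel over the cells}
\STATE \textbf{Clients:} Send the gradient and Hessian of the local loss in the cell.
\STATE \textbf{Server:} Take a full Newton step in the coordinates $u$ of the cell, and broadcast it.
\ENDFOR
\ENSURE In each cell, its linear predictor. On active points, $\bar t\cdot\operatorname{sign}s(x)$, where $\varphi(\bar t)\le\inf\varphi+K^{-2^k}$.
\end{algorithmic}
\end{algorithm}

\textbf{Complexity Analysis.} For $K$ as in Theorem~\ref{thm:upper}, every message and broadcast has $O(2^kK^{140})$ bits. The predictor is determined by the broadcasts, so for the smallest admissible $K$ its description grows only polylogarithmically with $N$. Given $t_p$, $\bar t$ and the derivatives of $\varphi$, all steps take polynomially many real operations. The exponent $140$ has not been optimized, and the algorithm is meant to settle the number of rounds rather than to be practical. It transmits sampled examples, and we make no privacy claim.

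\section{Theoretical Guarantees}

We consider two conditions on the loss.

\begin{assumption}[Curved loss]\label{as:curved}
There is $\Gamma\ge1$ such that, for every $p\in(0,1)$, the minimizer $t_p$ exists and the numbers
\[
g_p=-p\varphi'(t_p),\qquad h_p=R_p''(t_p),\qquad r_p=g_p/h_p
\]
are positive, with $g_pr_p\le\Gamma$. Moreover, for $|t-t_p|\le r_p/\Gamma$, the function $\varphi$ is $C^3$ near $\pm t$ and
\[
p|\varphi'''(t)|+(1-p)|\varphi'''(-t)|\le\Gamma h_p/r_p .
\]
\end{assumption}

The following losses satisfy Assumption~\ref{as:curved} with $\Gamma=2$.
\begin{itemize}
\item For the logistic loss $\log(1+e^{-t})$, we have $g_p=h_p=p(1-p)$ and $|\varphi'''|\le\varphi''$.
\item For the exponential loss $e^{-t}$, we have $h_p=2g_p=2\sqrt{p(1-p)}$ and $|\varphi'''|=\varphi''$.
\item Suppose $\varphi(t)=(1-t)^2$ on $[-1,1]$, as for the squared hinge and modified Huber losses. Then $t_p=2p-1$, $h_p=2$ and $r_p=2p(1-p)$, and $\varphi'''$ vanishes on the relevant intervals.
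\end{itemize}

\begin{assumption}[Flat loss]\label{as:flat}
There are $c_1,c_2>0$ such that $\varphi(t)=\varphi(0)-c_1t$ for $|t|\le c_2$.
\end{assumption}

Examples are the hinge loss $\max\{0,1-t\}$, the absolute loss $|1-t|$, and versions of either in which the corner at $t=1$ is smoothed locally.

\subsection{Convergence Analysis for \texttt{FedPN}}

\begin{theorem}[Global super-linear convergence]\label{thm:upper}
There is an absolute constant $K_0$ such that the following holds. Suppose Assumption~\ref{as:curved} holds and $K\ge\max\{K_0,10\Gamma,d,\ell,\log N\}$. For every data set, every split among the clients and every $k\ge0$, with probability at least $1-e^{-K/2}$, \texttt{FedPN} outputs a $K^{-2^k}$-accurate predictor after
\[
\left\lfloor\frac{3\log N}{\log K}\right\rfloor+1+k
\]
rounds of bandwidth $O(2^kK^{140})$.
\end{theorem}

For accuracy $\eps$ it suffices to take $k=\lceil\log_2(1+\log(1/\eps)/\log K)\rceil$. The comparison is with all of $\RR^d$, so no regularization is needed and the infimum need not be attained.

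The next theorem shows that the first phase cannot be shortened by more than a constant factor. It is a version of the tradeoff in \cite{klmy} for randomized protocols and features of small bit length.

\begin{theorem}[Necessity of the first phase]\label{thm:log}
Let $\varphi$ be nonincreasing with $\varphi(0)>0=\inf\varphi$. Let $r,B\ge1$ be integers and $M=200r^2B$. For two clients, $N=2M^r$, $d=4r+1$, $\ell=\lceil2\log_2M\rceil$ and $\eps<\varphi(0)/N$, every $\eps$-accurate protocol with bandwidth $B$ uses at least $r$ rounds.
\end{theorem}

For example, take the logistic, exponential or squared hinge loss, $\eps=N^{-2}$, and $d,\ell\ge\log N$. If $B\ge(d+\ell)^{C}$ for a large absolute constant $C$, Theorems~\ref{thm:upper} and~\ref{thm:log} show that the optimal number of rounds is
\[
\Theta\!\left(1+\frac{\log N}{\log B}\right).
\]
Thus arbitrary labels cost no more rounds than separable ones, up to a constant factor.

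\subsection{Lower Bound for Flat Losses}

\begin{theorem}[Polynomially many rounds for every predictor]\label{thm:flat}
Under Assumption~\ref{as:flat}, there are constants $c,d_0>0$, depending only on $\varphi$, such that the following holds for all integers $B\ge d\ge d_0$. For four clients, $N=B^{30}$, $\ell=\lceil32\log_2B\rceil$ and $\eps=B^{-30}$, every $\eps$-accurate protocol with bandwidth $B$ uses at least
\[
\left\lfloor\frac{c\,d^{1/3}}{\log B}\right\rfloor
\]
rounds.
\end{theorem}

If $B=d^C$ for a large constant $C$, Theorem~\ref{thm:upper} handles every curved loss at these same parameters in $O(1)$ rounds. Replacing the squared hinge by the hinge therefore raises the number of rounds from a constant to $\Omega(d^{1/3}/\log d)$. Since one pass over a stream can be simulated in four rounds, the lower bound also applies to the passes of a streaming algorithm with $B$ bits of memory.

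The difficulty in the proof is that a nonlinear predictor can ignore the constraints that make a linear one hard to find. It can also gain from any label bias that it detects. Our instance encodes a hidden path among many decoy paths. The labels are biased in the direction of the last node. The edges of the path disguise this bias, so that low-degree moments show only the first node. A linear predictor aligned with the whole path collects the bias, and we show that any predictor that does as well must identify the last node.

\section{Compared with Related Work}

Table~\ref{tab:cmp} lists the closest guarantees. Here $\varrho$ is the product of the largest feature norm and the norm of the solution, and $\tilde O$ hides logarithmic factors and bit lengths.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Result & Setting & Predictor & Rounds or iterations\\
\midrule
Federated Newton \cite{fedns} & smooth loss, good start & linear & $O(\log\log\frac1\eps)$\\
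Path following \cite{mbr} & logistic loss & linear & $\tilde O(\varrho)$\\
Ball acceleration \cite{ball} & logistic loss & linear & $\tilde O(\varrho^{2/3})$\\
Interior point \cite{ls,ghadiri} & linear programs & linear & $\tilde O(\sqrt d)$\\
Boosting \cite{bbfm,klmy} & separable data & arbitrary & $\tilde\Theta(\log N/\log B)$\\
\midrule
Theorem~\ref{thm:upper} & curved loss, all data & piecewise linear & $O(\frac{\log N}{\log B}+\log\log\frac1\eps)$\\
Theorem~\ref{thm:flat} & flat loss & arbitrary & $\Omega(d^{1/3}/\log B)$\\
\bottomrule
\end{tabular}
\caption{Round complexity with polynomial bandwidth.}\label{tab:cmp}
\end{table}

\textbf{Compared with Newton-type methods.} \texttt{FedPN} keeps the doubly logarithmic rate and removes the dependence on the starting point and on $\varrho$. In exchange, its predictor is piecewise linear and its messages are much longer than a Hessian.

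\textbf{Compared with earlier lower bounds.} A lower bound for finding a parameter vector does not constrain a method such as \texttt{FedPN}. Theorem~\ref{thm:flat} does. For flat losses, it rules out a polylogarithmic number of rounds even for boosted ensembles, kernel predictors or neural networks.

\section{Conclusion}

For curved classification losses, $O(1+\log N/\log B)$ rounds suffice to bring every data set into the quadratic regime of Newton's method, and this is optimal. For flat losses, polynomially many rounds are necessary for every protocol and every predictor. Three questions remain. 1) Can the optimal number of rounds be reached with $\tilde O(d^2)$ bandwidth? 2) Is the right exponent for the hinge loss $1/3$, or is it closer to the interior-point value $1/2$? 3) What happens for convex losses that satisfy neither assumption?

\appendix
\section{Proofs}

\subsection{Convergence Analysis for \texttt{FedPN}}

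In this subsection $K$ satisfies the hypothesis of Theorem~\ref{thm:upper}. Numerical inequalities use that $K_0$ is large.

\begin{lemma}\label{lem:split}
Run \texttt{Split} on $n=K^{135}$ independent draws from any distribution $P$ on $\cX'\times\{\pm1\}$. It stops within $K^{57}$ iterations. With probability at least $1-e^{-K}$, every cell is balanced for $P$ at its offset, and
\[
\E_P\big[e^{-Y\sigma(X)}\mathbf 1\{X\text{ is in no cell}\}\big]\le K^{-1/3}.
\]
\end{lemma}

\begin{proof}
Open sample points have weights in $[1/K,K]$, and their offsets take at most $K^{19}$ values. Hence $W\ge nK^{-21}$ in every iteration.

\emph{Step 1: discarding removes weight at most $W/2$.} At most $d$ deletions lower the rank of $A$, and they remove weight at most $dK\le W/4$. Any other deletion, of a point $x$ with weight $m$, multiplies the product of the nonzero eigenvalues of $A$ by
\[
1-m\,x^\top A^+x\le\exp(-mK^4/W).
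\]
This product is at most $(nKd4^\ell)^d$. It is at least $K^{-d}$, because the same product for the unweighted integer matrix $\sum xx^\top$ is a positive integer. Its logarithm therefore ranges over an interval of length at most $2K^2$. Summing over the at most $d$ values of the rank, these deletions remove weight at most $2K^3W/K^4\le W/4$.

\emph{Step 2: termination.} Consider the total weight of the sample points outside the cells. It starts at $n$. Creating a cell lowers it by at least $W/2$, since $C$ contains all points that were not discarded. Since $e^a\le1+a+a^2$ for $|a|\le1$, shifting a set $S$ lowers it by at least $2\alpha^2W-\alpha^2W$. So every iteration lowers it by at least $\alpha^2W\ge nK^{-57}$.

\emph{Step 3: a cell is balanced on the sample.} Fix a cell $C$, with the values of $W$, $A$ and $u$ from its iteration. Write $\sum_C$ for the weighted sum over all sample points in $C$, so that $W/2\le\sum_C1\le W$. By Cauchy--Schwarz and the definition of $C$,
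\begin{equation}\label{eq:spread}
\textstyle\sum_C(v^\top x)^2\ge v^\top Av\ge K^{-4}W\|v\|_C^2 .
\end{equation}
On $C$ we have $\|u(x)\|_2\le1$. We can also write $v^\top x=\tilde v^\top u(x)$ with $\|\tilde v\|_2^2=K^4v^\top Av/W$. Since $v^\top Av\le W\|v\|_C^2$, this gives
\begin{equation}\label{eq:norms}
K^{-2}\|\tilde v\|_2\le\|v\|_C\le\|\tilde v\|_2 .
\end{equation}
Every $a\in[-1,1]$ satisfies
\begin{equation}\label{eq:cake}
a=\int_0^1\big(\mathbf 1\{a>\theta\}-\mathbf 1\{-a>\theta\}\big)\,d\theta .
\end{equation}
No biased set was found, so $|\sum_Cy\,u_iu_j|\le4\alpha W$ for all $i,j$. The matrix with these entries has operator norm at most $4\alpha Wd$. By \eqref{eq:norms},
\begin{equation}\label{eq:bias}
\textstyle\big|\sum_Cy\,(v^\top x)(v'^\top x)\big|\le4K^{-13}W\|v\|_C\|v'\|_C .
\end{equation}
Take $v'=v$ and combine with \eqref{eq:spread}. Each label then contributes at least $\frac13K^{-4}W\|v\|_C^2$ to $\sum_C(v^\top x)^2$. Taking for $v'$ the intercept direction $e_1$ gives $|\sum_Cy\,v^\top x|\le4K^{-13}W\|v\|_C$.

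\emph{Step 4: transfer to $P$.} Sets defined by one quadratic inequality have VC dimension $O(d^2)$. By Sauer's lemma, they cut out $\exp(O(d^2\log|\cX|))=\exp(O(K^4))$ subsets of $\cX$. The effect of an iteration is specified by an offset, a sign or the decision to create a cell, and at most three quadratic inequalities.

Consider all sets $(C\cap S)\times\{y\}$, where $S$ is defined by one quadratic inequality and $C$ is a cell or the final up, down or open set of some possible run. There are at most $\exp(K^{62})$ such sets. By Hoeffding's inequality and a union bound, with probability at least $1-e^{-K}$, each has sample frequency within $K^{-36}$ of its probability.

On this event, apply \eqref{eq:cake} on a cell $C$ to the functions $1$, $v^\top x/\|v\|_C$ and $(v^\top x)^2/\|v\|_C^2$. (If $\|v\|_C=0$ there is nothing to prove.) For each label, the weighted sample sum differs from $n$ times the corresponding expectation by at most $2nK^{-35}\le2K^{-14}W$. In particular, $n$ times the denominator in Definition~\ref{def:bal} lies in $[W/3,2W]$. Step 3 now gives \eqref{eq:bal}.

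Finally, a sample point that is up with label $-1$, or down with label $+1$, has weight at least $K$. By Step 2, such points form at most a $1/K$ fraction of the sample. So do the points left open, by the stopping rule. Each of these two groups therefore has probability at most $2/K$ under $P$. The expectation in the lemma is at most
\[
K^{-1/2}+K^{1/2}\cdot\frac2K+\frac2K\le K^{-1/3}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:newton}
Let a cell $C$ produced by \texttt{Split} be balanced at $z$ for the empirical distribution of $\cD$, and let $p=1/(1+e^{-2z})$. Take $k$ Newton steps from the constant $t_p$. Then the average loss of the examples in $C$ is within $K^{-2^k}$ of its infimum over linear predictors. This remains true when all transmitted numbers are rounded to $O(2^kK)$ bits.
\end{lemma}

\begin{proof}
Give positive examples weight $1/p$ and negative examples weight $1/(1-p)$. These weights are proportional to $e^{-yz}$. Let $Z$ be the total weight in $C$. The total loss of $w$ in $C$ is
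\[
Z\big[p\langle\varphi(w^\top x)\rangle_++(1-p)\langle\varphi(-w^\top x)\rangle_-\big].
\]
Substitute $w=t_pe_1+r_pv$, divide by $Zg_pr_p$, and call the resulting convex function $\Psi(v)$. We work modulo the kernel of $\|\cdot\|=\|\cdot\|_C$, along which $\Psi$ is constant.

Since $R_p'(t_p)=0$, both $p\varphi'(t_p)$ and $(1-p)\varphi'(-t_p)$ equal $-g_p$. Thus \eqref{eq:bal} and Assumption~\ref{as:curved} give
\[
|\nabla\Psi(0)[a]|\le K^{-12}\|a\|,\qquad K^{-5}\|a\|^2\le\nabla^2\Psi(0)[a,a]\le\|a\|^2,
\]
and, for $\|v\|\le1/\Gamma$,
\[
|\nabla^3\Psi(v)[a,a',a'']|\le\Gamma\|a\|\,\|a'\|\,\|a''\| .
\]
On the ball $\|v\|\le1/(2\Gamma K^5)$, the Hessian therefore lies between $\frac12K^{-5}\|\cdot\|^2$ and $2\|\cdot\|^2$. It follows that $\Psi(v)>\Psi(0)$ when $\|v\|=5K^{-7}$. By convexity, $\Psi$ has a global minimizer $v^*$ with $\|v^*\|\le5K^{-7}$.

Let $v_j$ be an iterate in the ball, let $v_{j+1}$ be its exact Newton update, and put $\delta_j=v_j-v^*$. Taylor's formula gives
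\[
\tfrac12K^{-5}\|\delta_{j+1}\|^2\le\nabla^2\Psi(v_j)[\delta_{j+1},\delta_{j+1}]\le\tfrac\Gamma2\|\delta_j\|^2\|\delta_{j+1}\|.
\]
So $a_j=\Gamma K^5\|\delta_j\|$ satisfies $a_{j+1}\le a_j^2$, and $a_0\le5\Gamma/K^2\le1/(2K)$. By induction, $a_j\le\frac12K^{-2^j}$ and all iterates stay in the ball. The induction still works if each step adds an error of at most $\frac14K^{-2^k}$ to $a_{j+1}$.

This slack covers rounding. Each client divides its local loss by $g_pr_p$ and differentiates in the coordinates $\tilde v$ of \eqref{eq:norms}. The entries it sends are $O(Z)$, and the Hessian of $\Psi$ in these coordinates is at least $\frac12K^{-9}I$. Applying \eqref{eq:bal} with $v=e_1$ gives $\langle1\rangle_y\ge1/3$ for both labels. Hence $C$ contains at least $Z/3$ examples, and $1\le Z\le3N$. At most $N$ clients contribute, so $O(\log N+2^k\log K)$ bits per number suffice.

Finally, $\Psi(v_k)-\Psi(v^*)\le\|\delta_k\|^2$. The average excess loss in $C$ is thus at most $3g_pr_p\|\delta_k\|^2\le3\Gamma a_k^2\le K^{-2^k}$.
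\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Each round has at most $2T+1$ score values, and $T=O(K)$. Conditionally on the past, the merged sample for score $s$ consists of independent draws from the active examples with that score, reweighted by $e^{-ys}$. So the conclusion of Lemma~\ref{lem:split} holds in all calls with probability at least $1-T(2T+1)e^{-K}\ge1-e^{-K/2}$.

Assume this event. A cell with offset $z$ created at score $s$ is balanced at $s+z$ for the empirical distribution, so Lemma~\ref{lem:newton} applies to it. The sum of $e^{-ys(x)}$ over the active examples starts at $|\cD|\le N$ and shrinks by a factor of at least $K^{1/3}$ per round. After $T$ rounds it is less than $1$. Every active example then has $ys(x)>0$, so its loss is $\varphi(\bar t)\le\inf\varphi+K^{-2^k}$. Summing over the cells and the active examples proves accuracy against every $w$.

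In the first phase, a message holds $O(K^{136})$ examples of $O(K^2)$ bits each. In the second phase, it holds $O(d^2)$ numbers of $O(2^kK)$ bits for each of $O(K^{59})$ cells. Both fit within the stated bandwidth.
\end{proof}

\subsection{Necessity of the First Phase}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
Take a tree of depth $r$ in which the children of each node are indexed by $(i,j)\in[M]^2$. At each internal node, client 1 holds an index $i$ and client 2 holds an index $j$. Client 1 also holds a bit at each leaf. All of these are independent and uniform. A leaf \emph{belongs} to a client if the path to it agrees with that client's indices at every step. Exactly $M^r$ leaves belong to each client, and exactly one leaf $(i_t^*,j_t^*)_{t\le r}$ belongs to both.

We first show that $r$ rounds determine the bit at the common leaf with probability less than $2/3$. The argument is standard round elimination \cite{sv}. Fix the coins. Let $(i,j)$ be the root indices, let $m_1,m_2$ be the first messages, and let $X,Y$ be the two inputs in the subtree $(i,j)$. Given $i$, the inputs of client 1 in the $M$ subtrees $(i,\cdot)$ are independent, and $j$ is independent of the entire input of client 1. Hence $I(m_1;X\mid i,j)\le B/M$, and likewise $I(m_2;Y\mid i,j)\le B/M$.

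The clients' inputs are independent given $(i,j)$. By Pinsker's inequality, the joint law of $(i,j,m_1,m_2)$ and $(X,Y)$ is within total variation distance $2\sqrt{B/M}$ of the product of its marginals. Given an instance $(X,Y)$ of depth $r-1$, the clients can sample $(i,j,m_1,m_2)$ with public coins, complete their inputs from the conditional laws, and skip the first round. This loses at most $2\sqrt{B/M}$ in success probability. At depth zero, with no rounds, the server succeeds with probability $1/2$. So the original success probability is at most $1/2+2r\sqrt{B/M}<2/3$.

Now give each leaf the features $1$ and $(i_t,i_t^2,j_t,j_t^2)_{t\le r}$. Client 1 takes its leaves with bit $1$ as positive examples. Client 2 takes all its leaves as negative examples. If the common bit is $1$, one point has both labels. If it is $0$, the data are separated by the linear function
\[
\sum_{t=1}^r(2M^2)^{r-t}\big[(j_t-j_t^*)^2-(i_t-i_t^*)^2\big]-\tfrac12 .
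\]
Indeed, the sum is an integer whose sign is decided by the first level at which the leaf departs from the common path. In this case the infimum of the loss is zero, so an $\eps$-accurate predictor has $yf(x)>0$ on every example. The clients can check this in one more round. A learning protocol with $r-1$ rounds would thus determine the common bit in $r$ rounds with probability at least $2/3$, a contradiction.
\end{proof}

\subsection{A Pointer Game with a Marked Path}

Let $M=B^{10}$ and $H=B^2$, and let $J\le B^{1/3}$ be odd. We write $o(1)$ for terms that vanish as $B\to\infty$.

There are $J+1$ levels $0,\dots,J$, each with $M$ nodes. Layer $j\in[J]$ consists of a permutation $\pi_j$, viewed as a matching from level $j-1$ to level $j$, and two \emph{shares} $(a_e,b_e)$ for each edge $e$. Edges in a layer are indexed by their tails. In odd layers, clients 1 and 2 both know $\pi_j$, client 1 knows the $a_e$, and client 2 knows the $b_e$. Clients 3 and 4 hold the even layers in the same way.

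A layer is \emph{blank} if its permutation is uniform and, independently, its share pairs are independent and uniform on the staircase
\[
(0,0),\ (1,0),\ (1,1),\ (2,1),\ \dots,\ (H,H).
\]
It is \emph{planted at $(v,v')$} if, starting from this law, we condition on $\pi_j(v)=v'$ and replace the shares of that edge by $(H,0)$. In the game, $v_0=1$, the nodes $v_1,\dots,v_J$ are independent and uniform, and the layers are independently planted at $(v_{j-1},v_j)$.

The next lemma shows that planting at a random place rarely lowers the measure of a large product set by much.

\begin{lemma}\label{lem:plant}
Let $\rho$ be a law for the inputs of one pair of clients in which the layers are independent and each is blank or planted at a fixed place. Suppose layer $j$ is blank, and let $\rho^{v,v'}$ be the law with that layer planted at $(v,v')$. Let $\cR$ be a product of a set of inputs of one client and a set of inputs of the other, with $\rho(\cR)\ge e^{-D}$. Then
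\[
\frac1{M^2}\sum_{v,v'}\Big(1-\frac{\rho^{v,v'}(\cR)}{\rho(\cR)}\Big)_+\le20H\sqrt{D/M}.
\]
\end{lemma}

\begin{proof}
For every edge that is not planted, choose one of its two shares by a fair coin and reveal the choice and the value. Let $U$ consist of this information and all the permutations. Let $U_{-v}$ omit the revealed choice and value of edge $v$ in layer $j$.

Given $U_{-v}$ and the shares $(a,b)$ of that edge, the two clients' inputs are independent. So the conditional probability of $\cR$ factorizes as $G(a,b)=G_1(a)G_2(b)$, for all $0\le a,b\le H$. Let $\bar G$ be the mean of $G$ on the staircase. Let $V$ be the sum of the absolute differences of $G$ between consecutive staircase pairs. We claim that
\begin{equation}\label{eq:corner}
G(H,0)\ge\bar G-2V .
\end{equation}
We may assume $2V<\bar G$. Then all staircase values are at least $\bar G-V>0$, and the factorization gives
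\[
G(H,0)=G(H,H)\prod_{i=0}^{H-1}\frac{G(i+1,i)}{G(i+1,i+1)}\ge(\bar G-V)\Big(1-\frac V{\bar G-V}\Big).
\]
This is \eqref{eq:corner}.

We have $\rho^{v,v'}(\cR)=M\,\E_\rho[G(H,0)\mathbf 1\{\pi_j(v)=v'\}]$, while $\E_\rho[\bar G\,\mathbf 1\{\pi_j(v)=v'\}]=\rho(\cR,\pi_j(v)=v')$. By \eqref{eq:corner}, the quantity in the lemma is at most the average over $v$ of
\begin{equation}\label{eq:two}
\delta_v+2\,\E_\rho V/\rho(\cR),
\end{equation}
where $\delta_v$ is the total variation distance between the law of $\pi_j(v)$ given $\cR$ and the uniform law.

For the first term, choose sets $S_v$ that attain these distances, and put $F=\sum_v\mathbf 1\{\pi_j(v)\in S_v\}$. A transposition changes $F$ by at most $2$. The exposure martingale of the permutation therefore gives $\E e^{\theta(F-\E F)}\le e^{2\theta^2M}$. By Jensen's inequality,
\[
\sum_v\delta_v=\E[F-\E F\mid\cR]\le\inf_{\theta>0}\frac{D+2\theta^2M}{\theta}=\sqrt{8DM}.
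\]

For the second term, note that the share pairs are independent given $U$. Conditioning on $\cR$ has relative entropy at most $D$. Consider the total variation distance between the law of the shares of edge $v$ given $(U,\cR)$ and their law given $U$. By superadditivity of relative entropy and Pinsker's inequality, its average over $v$, and over $U$ given $\cR$, is at most $\sqrt{D/(2M)}$.

We compute this average given $(U_{-v},\cR)$. Two consecutive staircase pairs, with values $G'$ and $G''$, correspond to one possible revealed share. That share has probability $(G'+G'')/(2(2H+1)\bar G)$, and it gives distance $|G'-G''|/(2(G'+G''))$. The average distance is therefore $V/(4(2H+1)\bar G)$. Given $\cR$, the variable $U_{-v}$ has density $\bar G/\rho(\cR)$ relative to its original law. So the average over $v$ of $\E_\rho V/\rho(\cR)$ is at most $4(2H+1)\sqrt{D/(2M)}$. Substituting both bounds into \eqref{eq:two} proves the lemma.
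\end{proof}

\begin{lemma}\label{lem:game}
Suppose a protocol for the game has bandwidth $B$, uses $(J-1)/2$ rounds, and outputs a set of at most $M/10$ nodes. Then this set contains $v_J$ with probability at most $1/10+o(1)$.
\end{lemma}

\begin{proof}
Fix the coins. Divide each round into two blocks of $2B$ bits, first from clients 1 and 2 and then from clients 3 and 4. Add an empty block $J$. Block $t$ is then sent by the pair that holds layer $t$.

Let $\cR_t$ be the set of that pair's inputs that are consistent with the first $t$ blocks. It is a product set. Let $\rho_t$ be the law of that pair's inputs in which its layers $j\le t$ are planted at $(v_{j-1},v_j)$ and its later layers are blank. For $t\in\{-1,0\}$, let $\cR_t$ be the whole space and let all layers of $\rho_t$ be blank.

Define an auxiliary process $\mathbb Q$ that does the following for $t=1,\dots,J$.
\begin{enumerate}
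\item Draw $v_t$ uniformly. Abort if $\rho_t(\cR_{t-2})<(1-1/B)\rho_{t-2}(\cR_{t-2})$.
\item Generate block $t$ from an input drawn from $\rho_t$ conditioned on $\cR_{t-2}$. Abort if $\rho_t(\cR_t)<2^{-2B}B^{-1}\rho_t(\cR_{t-2})$.
\end{enumerate}
Until an abort, $\rho_t(\cR_t)\ge e^{-3Bt}\ge e^{-B^2}$.

The first kind of abort cannot occur for $t\le2$. For $t\ge3$, the pair $(v_{t-1},v_t)$ is uniform and independent of the history through step $t-2$, and that history determines $\cR_{t-2}$ and $\rho_{t-2}$. By Lemma~\ref{lem:plant} with $D=B^2$ and Markov's inequality, this abort has probability at most $20/B$. The second kind has probability at most $1/B$, since there are at most $2^{2B}$ blocks. The total probability of an abort is at most $21J/B=o(1)$.

Under $\mathbb Q$, the node $v_J$ is drawn after the last message. So with probability at least $9/10-o(1)$, the process does not abort and the output misses $v_J$.

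Let $\mathbb P$ be the true law of the path and transcript. Given the path, the inputs of the two pairs are independent. So an outcome without an abort has probabilities
\[
\mathbb P=M^{-J}\rho_J(\cR_J)\,\rho_{J-1}(\cR_{J-1}),
\qquad
\mathbb Q=M^{-J}\prod_{t=1}^J\frac{\rho_t(\cR_t)}{\rho_t(\cR_{t-2})}.
\]
Their ratio is $\prod_t\rho_t(\cR_{t-2})/\rho_{t-2}(\cR_{t-2})\ge(1-1/B)^J=1-o(1)$. The output therefore misses $v_J$ with probability at least $9/10-o(1)$ under $\mathbb P$ as well.
\end{proof}

\subsection{Lower Bound for Flat Losses}

We encode each edge by a signed measure that a fixed bounded function almost never detects. Let $q=\lceil\log_2M\rceil$. By Bernstein's inequality for polynomials, every polynomial $F$ of degree at most $q$ satisfies
\[
|F'(0)|\le2q\max_{|s|\le1/2}|F(s)| .
\]
By the Hahn--Banach and Riesz theorems, there is a signed measure $\omega$ on $[-\frac12,\frac12]$, of total variation at most $2q$, with $\int F\,d\omega=F'(0)$ for all such $F$.Let $\gamma$ be the standard Gaussian measure on $\RR^d$. For $\xi\in\RR^d$, define the signed measures
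\[
\lambda_\xi=\int\mathcal N\big(s\xi,(1-s^2)I\big)\,d\omega(s),
\qquad
\tau_\xi(dx)=\xi^\top x\,\gamma(dx),
\qquad
\kappa_\xi=\lambda_\xi-\tau_\xi .
\]
Both $\lambda_\xi$ and $\tau_\xi$ have first moment $\xi$, so $\kappa_\xi$ has first moment zero. We write $\mu(h)=\int h\,d\mu$. For measurable $h:\RR^d\to[-1,1]$, put $\hat h=\int h(x)\,x\,d\gamma$. Then $\|\hat h\|_2\le1$ and $\tau_\xi(h)=\hat h^\top\xi$.

\begin{lemma}\label{lem:hide}
There is an absolute constant $C_0$ such that, for every such $h$,
\[
\E_{\xi\sim\gamma}\exp\big(|\kappa_\xi(h)|/q\big)\le1+C_0/M .
\]
\end{lemma}

\begin{proof}
Let $h=\sum_kh_k$ be the Hermite decomposition by degree. By Mehler's formula, the mean of $h$ under $\mathcal N(s\xi,(1-s^2)I)$ is $\sum_ks^kh_k(\xi)$. Since $h_1(\xi)=\hat h^\top\xi$, the choice of $\omega$ gives
\[
\kappa_\xi(h)=\sum_{k>q}\Big(\int s^k\,d\omega\Big)h_k(\xi).
\]
Each coefficient is at most $2q\,2^{-q-1}\le q/M$ in absolute value. By orthogonality, $Z=|\kappa_\xi(h)|/q$ has $\E Z^2\le M^{-2}$. Also $Z\le2+|\hat h^\top\xi|$, so $\E e^{2Z}$ is bounded by an absolute constant. The claim follows from $e^Z\le1+Ze^Z$ and Cauchy--Schwarz.
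\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
Suppose a learning protocol uses $R<\lfloor c\,d^{1/3}/\log B\rfloor$ rounds, where $c\le1/2$ is chosen below. Put $J=2R+1$. Then
\[
J\le2c\,d^{1/3}/\log B\le B^{1/3}\qquad\text{and}\qquad\log B\le d^{1/3}.
\]
We use the protocol to contradict Lemma~\ref{lem:game}. The examples will have $d$ Gaussian coordinates and an intercept. This shifts the dimension by one, which affects only $c$ and $d_0$. ``With high probability'' means with probability tending to $1$ as $d\to\infty$.

\emph{Step 1: the data.} With public coins, give every node an independent vector from $\mathcal N(0,I/2)$. Let $\zeta_0,\dots,\zeta_J$ be the vectors of $v_0,\dots,v_J$. Everyone knows which vector is $\zeta_0$. For an edge $e$, let $\xi_e$ be the vector of its tail minus the vector of its head. Within each layer, the $\xi_e$ are independent with law $\gamma$. The four clients form the signed measures
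\[
\mu_1=H\tau_{\zeta_0}+\sum_{e\text{ odd}}a_e\kappa_{\xi_e},\quad
\mu_2=-\sum_{e\text{ odd}}b_e\kappa_{\xi_e},\quad
\mu_3=\sum_{e\text{ even}}a_e\kappa_{\xi_e},\quad
\mu_4=-\sum_{e\text{ even}}b_e\kappa_{\xi_e},
\]
where parity refers to the layer. Their sum $\mu$ has first moment $H\zeta_0$. Along the path, $a_e-b_e=H$ and the $\xi_e$ sum to $\zeta_0-\zeta_J$. Hence
\begin{equation}\label{eq:mu}
\mu=\sum_{e\text{ off the path}}(a_e-b_e)\kappa_{\xi_e}
+H\sum_{e\text{ on the path}}\lambda_{\xi_e}+H\tau_{\zeta_J},
\end{equation}
and $|a_e-b_e|\le1$ in the first sum.

Let $n=B^{16}$. Client $i$ draws a Poisson point process with intensity $n|\mu_i|$ and labels each point by the sign of the density of $\mu_i$. Given the measures, we have
\[
\E\sum_{(x,y)\in\cD}y\,h(x)=n\mu(h)
\]
for every integrable $h$. The clients round each coordinate to a multiple of $B^{-31}$ in $[-B,B]$, scale to integers, and run the learning protocol. Building the data takes no communication. Below, $x$ denotes a point before rounding, and we condition on the instance of the game.

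Let $\nu=\sum_i|\mu_i|$. With high probability, $\zeta_0$ and all the $\xi_e$ have norm at most $2\sqrt d$. Then $\nu$ has mass at most
\[
2HJM(2q+2\sqrt d)+2H\sqrt d\le B^{13}.
\]
So with high probability $1\le|\cD|\le B^{30}$ and every coordinate already lies in $[-B,B]$. The data set is then a valid input, and $\eps|\cD|\le1$.

\emph{Step 2: a good linear predictor exists.} Let $u$ be the unit vector in the direction of $\sum_j\zeta_j$. Every $\xi_e$ is independent of $u$. Off the path, this holds because the layers are matchings, so neither endpoint of $e$ is on the path. On the path, it holds because $\zeta_{j-1}-\zeta_j$ and $\sum_i\zeta_i$ are jointly Gaussian and uncorrelated. Gaussian tail bounds give, with high probability,
\[
\max_e|u^\top\xi_e|=O(\sqrt{\log B}),\qquad u^\top\zeta_0\ge\tfrac13\sqrt{d/J}.
\]

Fix such node vectors. Under each Gaussian component of $\lambda_{\xi_e}$, the variable $u^\top x$ has mean $O(\sqrt{\log B})$ and variance at most $1$. For the other components, Cauchy--Schwarz gives $\int F\,d|\tau_\xi|\le\|\xi\|_2(\int F^2d\gamma)^{1/2}$. These facts have two consequences.
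\begin{itemize}
\item For a large absolute constant $C_1$, the expected number of examples with $|u^\top x|>C_1\sqrt{\log B}$ is $o(1)$.
\item The variance of $\sum y\,u^\top x$ is $n\int(u^\top x)^2d\nu=O(nB^{13}\log B)=o(n^2)$.
\end{itemize}
The mean of this sum is $nH\,u^\top\zeta_0$, and rounding changes the sum by at most $|\cD|\sqrt d\,B^{-31}\le1$.

Take $w=c_2u/(2C_1\sqrt{\log B})$. With high probability, all its margins lie in $[-c_2,c_2]$, where $\varphi$ is affine. By Chebyshev's inequality, with high probability its total loss is at most
\begin{equation}\label{eq:bench}
|\cD|\varphi(0)-c_3\,nH\sqrt{\frac d{J\log B}},
\end{equation}
where $c_3>0$ depends only on $\varphi$.

\emph{Step 3: a bound for every possible output.} Assumption~\ref{as:flat} and $\varphi\ge0$ imply $\varphi(0)>0$. Regard a predictor $f$ as a function of the unrounded point. Define $h(x)$ by clipping
\[
\frac{\varphi(-f(x))-\varphi(f(x))}{2\varphi(0)}
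\]
to $[-1,1]$. Since $\varphi(t)+\varphi(-t)\ge2\varphi(0)$ and $\varphi\ge0$,
\begin{equation}\label{eq:dominate}
\varphi(yf(x))\ge\varphi(0)\big(1-y\,h(x)\big)\qquad\text{for both labels }y.
\end{equation}

Condition on the coins of the learning protocol. Its output is determined by at most $4RB\le2JB$ transmitted bits. So $h$ belongs to a family of at most $2^{2JB}$ functions that is independent of the node vectors and the Poisson samples.

For one function and one layer, Lemma~\ref{lem:hide} gives
\[
\Pr\Big[\sum_{e\text{ in the layer}}|\kappa_{\xi_e}(h)|>qH\Big]\le e^{C_0-H}.
\]
Since $H=B^2$, a union bound covers all layers and the whole family. Also $|\lambda_\xi(h)|\le2q$ always. By \eqref{eq:mu}, with high probability every $h$ in the family satisfies
\[
\mu(h)\le H\big(3Jq+\hat h^\top\zeta_J\big).
\]
Bernstein's inequality for Poisson sums bounds the probability that $\sum y\,h(x)>n\mu(h)+n$ by $\exp(-B^3/3)$. This too survives the union bound. By \eqref{eq:dominate}, with high probability the total loss of the output is at least
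\begin{equation}\label{eq:out}
|\cD|\varphi(0)-\varphi(0)\,nH\big(3Jq+1+\hat h^\top\zeta_J\big).
\end{equation}

\emph{Step 4: decoding the last node.} With probability at least $2/3-o(1)$, the output is $\eps$-accurate and both \eqref{eq:bench} and \eqref{eq:out} hold. Since $\eps|\cD|\le1$, it follows that
\[
\hat h^\top\zeta_J\ge\frac{c_3}{\varphi(0)}\sqrt{\frac d{J\log B}}-3Jq-2 .
\]
The first term is at least $c_3d^{1/3}/(\varphi(0)\sqrt{2c})$, while $3Jq=O(c\,d^{1/3})$. If $c$ is small enough in terms of $\varphi$, then $\hat h^\top\zeta_J\ge d^{1/3}$.

The server now lists the nodes of the last level whose vectors $\zeta$ satisfy $\hat h^\top\zeta\ge d^{1/3}$. This requires only the transcript and the public coins. With high probability, the $M\times d$ matrix of last-level vectors has squared operator norm at most $M$. The list then has at most $Md^{-2/3}\le M/10$ elements. If it is longer, the server outputs the empty set.

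This protocol for the game has bandwidth $B$, uses $(J-1)/2$ rounds, and its output contains $v_J$ with probability at least $2/3-o(1)$. This contradicts Lemma~\ref{lem:game}.
\end{proof}

\end{document}
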